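# Equal expressiveness is not enough: translating robust linear temporal logic into LTL requires exponentially long formulae

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust linear temporal logic (rLTL) is as expressive as LTL, and it is verified in practice by translation into LTL. We show that every such translation is exponential when formulae are written out without sharing of subformulae. There are rLTL formulae of length $O(n)$, over $O(n)$ propositions, whose translations need $2^n$ temporal operators, even if past operators and arbitrary Boolean connectives are allowed. Over five propositions the same bound holds for formulae of length $O(n\log n)$. We then classify all versions of LTL over a finite chain of truth values whose finitely many connectives include minimum, maximum, and the constants. Each is either exponentially more succinct than LTL in the same strong sense, or has translations of length $n^{O(\log n)}$ into LTL with bi-implication. A decidable condition on the truth tables determines which case holds. Finally, we prove a $2^{\Omega(\sqrt n)}$ lower bound for translating LTL with an averaging connective.

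## 1. Introduction

Tabuada and Neider [15] introduced rLTL to express that a mild violation of an assumption causes at most a mild violation of a guarantee. Its five truth values are written as strings of four bits, and each bit of an rLTL formula is definable in LTL. Anevlavis, Philippe, Neider, and Tabuada [4] base a verification method on this fact. For a fragment that restricts nested implications, they produce four LTL formulae and pass them to an LTL model checker. The tool Evrostos [3] implements this method.

For the full logic, the translation has linearly many distinct subformulae but can be exponentially long when written out [4, Section 4]. This leaves a basic question about the logic. Is rLTL a convenient notation for properties that could be stated about as briefly in LTL, or do the additional truth values make specifications shorter?

We prove that they make specifications exponentially shorter. For every $n$ we give an rLTL formula with $33n+2$ symbols, over $8n+3$ propositions, and two words on which it takes the values $0000$ and $1111$. No LTL formula with fewer than $2^n$ occurrences of temporal operators distinguishes these words. Past operators and arbitrary Boolean connectives do not help. Consequently, no method that only asks LTL queries about the given system, written without sharing, handles full rLTL with queries of subexponential length.

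### 1.1. Among the succinctness gaps

The exponential growth of the known translation was noted in [15]. Later work, including [4, 11], measures formulae by their number of distinct subformulae, and in that measure the translation is linear. We are not aware of an earlier superpolynomial lower bound on the length of translations of rLTL.

The classical gaps over words, such as those for two-variable logic [7] and LTL with past [9], use properties that need doubly exponential Büchi automata. That method cannot apply here, because rLTL has singly exponential automata [15].

Formula-size games [1] are the other standard method. The results closest to ours are due to Berkholz, Kuske, and Schwarz [5], who show that complete Boolean bases give exactly two succinctness classes of modal logic, separated by bi-implication, and to Pfau [12], who uses games to extend the separation to CTL. Those bounds concern branching structures and target formulae without bi-implication. Ours holds on words and against every Boolean basis. Our upper bound borrows from [5] the idea of using the large argument of a connective only once, and the distinction between locally monotone connectives and the others.

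Our lower bound views a formula as a network of one-bit devices, as temporal testers do [14]. Nested powers of words and idempotents are familiar from lower bounds on nesting depth [8, 16]. Our formulae have linear depth, so we need a different argument, which finds two *disjoint* large parts in a syntax tree.

### 1.2. Beyond rLTL

Many truth values do not by themselves cause a gap. With only minimum, maximum, and an order-reversing negation, a formula can be translated one threshold at a time [6]. Section 4 determines which finite sets of connectives on a finite chain, including minimum, maximum, and the constants, cause an exponential gap. All other such sets admit quasi-polynomial translations into LTL with bi-implication.

Almagor, Boker, and Kupferman [2] give an exponential translation of their logic of quality, $\mathrm{LTL}[\mathcal F]$, into LTL. To our recollection, they conjecture that the blow-up is unavoidable. We obtain $2^{\Omega(n)}$ for a fixed finite $\mathcal F$, and $2^{\Omega(\sqrt n)}$ when the only quality operator is the average.

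### 1.3. Outline of the paper

Section 2 reviews the logics. Section 3 proves the lower bound for rLTL, and Section 4 proves the classification. Section 5 applies the results to particular logics, and Section 6 concludes. One lemma is proved in the Appendix.

## 2. Preliminaries

### 2.1. Notation

Words are over $2^{\mathcal P}$ for a finite set $\mathcal P$ of propositions. We write $[A]\in\{0,1\}$ for the truth value of a condition $A$. Formulae are syntax trees, and the *length* of a formula is its number of nodes. This differs from the measure $|\varphi|$ of [4], which counts distinct subformulae.

A *PLTL formula* is built from propositions, arbitrary Boolean functions of any arity (including constants), next $\bigcirc$, until $\mathcal U$, and their past counterparts, previous and since. It is evaluated at position $0$. Its *weight* is its number of temporal nodes. Each of $\Diamond$, $\Box$, and release $\mathcal R$ abbreviates one until together with Boolean operations, so it contributes one to the weight.

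### 2.2. Review of rLTL

The valuation $V(\sigma,\varphi)$ takes values in the chain
$$0000\prec0001\prec0011\prec0111\prec1111 .$$
Propositions take only the extreme values, and $\wedge,\vee$ are minimum and maximum. Negation and implication are given by
$$\neg a=\begin{cases}0000&\text{if }a=1111,\\1111&\text{otherwise,}\end{cases}\qquad a\Rrightarrow b=\begin{cases}1111&\text{if }a\preceq b,\\ b&\text{otherwise.}\end{cases}$$
The operator $\odot$ moves to the next position. Writing $\alpha(i)$ for the value of $\alpha$ at position $i$, the robust until is
$$(\alpha\mathbin{\dot{\mathcal U}}\alpha')(i)=\max_{k\ge i}\min\{\alpha'(k),\alpha(i),\dots,\alpha(k-1)\}.\tag{1}$$
For a proposition $p$, the four bits of $\boxdot p$ are $\Box p$, $\Diamond\Box p$, $\Box\Diamond p$, and $\Diamond p$. The logic also has robust eventually and release operators, which our lower bound does not use.

The translation of [4, Table 2] defines bit $j$ of $\varphi$ by an LTL formula $\mathrm{ltl}(j,\varphi)$. Its rules for negation and implication are
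$$\mathrm{ltl}(j,\neg\varphi)=\neg\,\mathrm{ltl}(1,\varphi),\qquad \mathrm{ltl}(j,\varphi\Rrightarrow\psi)=\bigwedge_{i=j}^4\big(\mathrm{ltl}(i,\varphi)\Rightarrow\mathrm{ltl}(i,\psi)\big).$$
Every other rule uses bit $j$ of each argument exactly once.

**Proposition 2.1.** *Let $\varphi$ have length $n$ and implications nested to depth $d$. Then $\mathrm{ltl}(j,\varphi)$ has length $O(4^dn)$. If negation is applied only to propositions, it has length $O(n^4)$.*

*Proof.* A node of $\varphi$ contributes $O(1)$ symbols for each sequence of bit indices that the rules allow on the path from the root to that node. Only implications offer a choice, so there are at most $4^d$ sequences. Without negations the index never decreases, so there are at most $\binom{d+3}{3}$. ∎

## 3. The succinctness of rLTL

### 3.1. Main results

**Theorem 3.1.** *For every $n\ge1$ there are an rLTL formula $\Theta_n$ of length $33n+2$, over $8n+3$ propositions, and ultimately periodic words $\sigma_n,\sigma_n'$ such that:*

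1. *$V(\sigma_n,\Theta_n)=0000$ and $V(\sigma'_n,\Theta_n)=1111$;*
2. *$\sigma_n$ and $\sigma'_n$ satisfy the same PLTL formulae of weight less than $2^n$.*

*The same holds over five propositions with a formula of length $O(n\log n)$.*

With Proposition 2.1, this shows that the worst-case length of a shortest translation is $2^{\Theta(n)}$ when the number of propositions is unrestricted.

The efficient fragment of [4] forbids robust always and robust release in the antecedent of every implication, except for one implication at the root.

**Corollary 3.2.**

1. *Suppose a deterministic rLTL model checker accesses the system only through yes/no LTL model-checking queries. On $\Theta_n$ and some system, it asks a query of weight at least $2^n$.*
2. *Every formula of the efficient fragment that is equivalent to $\Theta_n$ has length $\Omega(2^n)$.*

*Proof.* The two systems whose only computations are $\sigma_n$ and $\sigma'_n$ answer all smaller queries alike. This proves (1). In the fragment, every inner implication $\varphi\Rrightarrow\psi$ can be replaced by $\neg\varphi\vee\psi$ [4, Proposition 6.3]. Proposition 2.1 then gives a translation of linear length, and (2) follows. ∎

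**Remark 1.** The formula $\Theta_n$ takes only the values $0000$ and $1111$. It therefore does have an equivalent in the fragment, namely its first bit written with negation, disjunction, next, and until.

The rest of this section proves Theorem 3.1. A robust until computes a maximum of three possible values from one occurrence of its argument. We show that a two-valued formula needs two copies for this task, and then iterate.

### 3.2. Runs of a formula

Fix a PLTL formula. The *gaps* of a word lie between consecutive positions and at its ends. In a *run*, each temporal node travels across the word and leaves a bit on every gap. Future nodes travel from right to left, and past nodes from left to right. A node that enters a position with the bit $b$ behaves as follows.

- A next or previous node has the value $b$ there, and leaves with the value of its argument.
- An until or since node with arguments $\alpha,\alpha'$ has the value $\alpha'\vee(\alpha\wedge b)$ there, and leaves with that value.

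Boolean nodes are evaluated position by position.

An *input* $\beta$ gives each temporal node a starting bit. On a finite word $w$ it determines, from the leaves upwards, a unique run $\rho(w,\beta)$. Let $\mathrm{out}(w,\beta)$ be the vector of bits with which the nodes finish. For the empty word this vector is $\beta$. The behavior of a node depends only on the inputs at that node and below it. On an infinite word, the ordinary semantics defines a run in which the past nodes start with $0$.

**Lemma 3.3 (Replacement).** *Consider a run on $uwv$, where $u,w$ are finite and $v$ may be infinite. Let $\gamma$ be the vector of bits entering $w$. If $\mathrm{out}(w',\gamma)=\mathrm{out}(w,\gamma)$, then the run on $uw'v$ with the same input agrees with it on all positions and gaps of $u$ and $v$.*

*Proof.* Use induction on the nodes. The arguments of a temporal node are unchanged on $u$ and $v$, so the node enters the middle factor with the same bit. The nodes below it also do. Hence it leaves the middle factor with the same bit and continues as before. ∎

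In particular, a word $w$ with $\mathrm{out}(w,\gamma)=\gamma$ can be inserted at a gap carrying $\gamma$. Both of its ends then carry $\gamma$.

A formula *separates* two finite words if their outputs differ for some input. Write $w\approx_c w'$ if no formula of weight less than $c$ separates $w$ and $w'$. By Lemma 3.3, $\approx_c$ is a congruence.

**Lemma 3.4.** *Let $c\geq 1$.*

1. *There is $M\geq 1$ with $w^M\approx_c w^{M+1}$ for all $w$.*
2. *For every nonempty set $Z$ of words there is $z\in Z^+$ with $zwz\approx_c z$ for all $w\in Z$.*

*Proof.* A formula of weight $k<c$ assigns to each word a map $\{0,1\}^k\to\{0,1\}^k$. Its congruence therefore has index bounded in terms of $c$. Over a finite alphabet there are finitely many such congruences, so $\approx_c$ is a finite intersection of them.

For a fixed formula and input, every output bit is first-order definable. Thus $\approx_c$ has finitely many classes, all first-order definable. For a first-order language $L$ and all sufficiently large $M$, we have $w^M\in L$ if and only if $w^{M+1}\in L$, for every $w$ [10]. This proves (1).

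For (2), let $S$ be the finite semigroup $Z^+/{\approx_c}$. Its minimal ideal contains an idempotent $z$, and $zSz$ is a group with identity $z$ [13]. By (1), this group is trivial. ∎

### 3.3. Why three values cost two copies

Let $a_0,a_1,a_2$ be nonempty words with $a_0\approx_c a_1\approx_c a_2$. Take $M$ from Lemma 3.4 for $\approx_{2c}$, and define the *blocks*
$$e_0=a_0^M,\qquad e_1=(e_0a_1e_0)^M,\qquad e_2=(e_1a_2e_1)^M.\tag{2}$$
They have two properties.

**(A)** We have $e_je_j\approx_{2c}e_j$, and $e_{j-1}e_j\approx_{2c}e_j\approx_{2c}e_je_{j-1}$ for $j=1,2$.

**(B)** A formula that separates two blocks has weight at least $c$. Indeed, replacing $a_1$ and $a_2$ by $a_0$ shows that every block is $\approx_c a_0^M$.

**Lemma 3.5.** *For every formula of weight less than $2c$ and every input $\beta$, the vector $\mathrm{out}(e_1,\beta)$ equals $\mathrm{out}(e_0,\beta)$ or $\mathrm{out}(e_2,\beta)$.*

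*Proof.* Suppose that it equals neither. We proceed in three steps.

*Step 1: stationary vectors.* Let $\gamma_j$ be the vector on the central gap of $\rho(e_je_j,\beta)$. By (A) and Lemma 3.3, both inner boundaries of $\rho(e_je_je_j,\beta)$ carry $\gamma_j$. Hence $\mathrm{out}(e_j,\gamma_j)=\gamma_j$. For $j=1,2$ and every subformula $\chi$, we claim:

> $(*)$ If $\mathrm{out}(e_j,\gamma_{j-1})=\gamma_{j-1}$ on the nodes of $\chi$, then $\gamma_j=\gamma_{j-1}$ and $\mathrm{out}(e_j,\beta)=\mathrm{out}(e_{j-1},\beta)$ on those nodes.

To see this, consider $\chi$ alone and insert $e_j$ twice at the center of $e_{j-1}e_{j-1}$. The output is unchanged, and the new center carries $\gamma_{j-1}$. By (A), each half can now be replaced by $e_j$.

*Step 2: two distinguished nodes.* Call a node *transparent* in a run on a nonempty word if it is an until or since whose left argument is true throughout and whose right argument is false throughout. A transparent node has a constant value, equal to its input bit. The output of any other temporal node is independent of its own input bit. Transparency can therefore be read off from the map $\mathrm{out}$, and it is preserved by $\approx_{2c}$.

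By $(*)$ and our assumption, $\mathrm{out}(e_j,\gamma_{j-1})\ne\gamma_{j-1}$ for $j=1,2$. Choose a node $v_j$ where these vectors differ and below which they agree. The subformula at $v_j$ separates $e_{j-1}$ from $e_j$, and $v_j$ is not transparent in $\rho(e_j,\gamma_{j-1})$.

However, $v_j$ is transparent in $\rho(e_{j-1},\gamma_{j-1})$. Consider $\rho(e_{j-1}e_je_{j-1},\gamma_{j-1})$. Strictly below $v_j$, this run equals $\rho(e_{j-1},\gamma_{j-1})$ on both outer factors. If $v_j$ were not transparent there, it would finish with the bit $\gamma_{j-1}(v_j)$. By (A), that would also be its output on $e_j$, contrary to its choice.

Finally, $(*)$ shows that $\gamma_0$ and $\gamma_1$ agree strictly below $v_1$.

*Step 3: two disjoint parts.* There are three cases. In each we show that the weight is at least $2c$, a contradiction.

1) *The subtrees at $v_1$ and $v_2$ are disjoint.* Each has weight at least $c$ by (B).

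2) *The node $v_2$ lies in the subtree at $v_1$.* Since $\gamma_0$ and $\gamma_1$ agree strictly below $v_2$, this node is transparent in $\rho(e_1,\gamma_0)$. In particular, $v_2\neq v_1$. By (A), $v_2$ is transparent in $\rho(e_0e_1e_0,\gamma_0)$, and hence in $\rho(e_0,\gamma_0)$. So it has the constant value $\gamma_0(v_2)$ in both $\rho(e_0,\gamma_0)$ and $\rho(e_1,\gamma_0)$.

Replace the subtree at $v_2$ by this constant. What remains of the subformula at $v_1$ still separates $e_0$ from $e_1$. By (B), both the remainder and the removed subtree have weight at least $c$.

3) *The node $v_1$ lies strictly below $v_2$.* Write the subformula at $v_1$ as $\alpha\,\mathcal U\,\alpha'$; the argument for since is identical. Consider the two runs $\rho(e_1,\gamma_1)$ and $\rho(e_2,\gamma_1)$.

Suppose first that $\alpha$ is true throughout both. Since $v_1$ is not transparent on $e_1$, the formula $\alpha'$ holds somewhere in the first run. So $v_1$ finishes that run with $1$, which gives $\gamma_1(v_1)=1$. Thus $v_1$ is constantly $1$ in both runs. Dually, if $\alpha'$ is false throughout both runs, then $v_1$ is constantly $0$ in both. In either situation, replace the subtree at $v_1$ by the constant. The remainder still separates $e_1$ from $e_2$, and (B) applies to both parts.

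Otherwise, $\alpha$ is false somewhere in one of the runs and $\alpha'$ is true somewhere in one of them. Neither happens in $\rho(e_0,\gamma_0)$, which has the same inputs below $v_1$. Hence $\alpha\,\mathcal U\,\mathit{false}$, with root input $1$, separates $e_0$ from another block. So does $\mathit{true}\,\mathcal U\,\alpha'$, with root input $0$. By (B), each of $\alpha,\alpha'$ has weight at least $c-1$. Counting $v_1$ and $v_2$ gives $2c$. ∎

### 3.4. Doubling the weight

A formula may use the surroundings of a block to choose which of the two distinctions to make. We rule this out by placing two blocks side by side.

Call a function $f$ on $\{0,1,2\}^2$ *degenerate* if, for some $j\in\{0,2\}$, either $f(j,y)=f(1,y)$ for all $y$, or $f(x,j)=f(x,1)$ for all $x$. For example, $[x+y\ge3]$ is not degenerate.

**Lemma 3.6.** *For all words $u,v,w$, every formula of weight less than $2c$, and every input $\beta$, the function $\Phi(x,y)=\mathrm{out}(u\,e_x\,v\,e_y\,w,\beta)$ is degenerate.*

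*Proof.* Compare the nine runs. If every node leaves each of the two blocks with a bit independent of $(x,y)$, then $\Phi$ is constant.

Otherwise, choose a lowest node for which this fails. Choose the first block, in its direction of travel, that it leaves with a varying bit. Say this is $e_x$; the other case is symmetric. The chosen node and all nodes below it enter this block with the same bits in all nine runs. Its leaving bit is therefore a nonconstant function of $x$ alone. Fix $i\in\{0,2\}$ such that this bit differs for $x=i$ and $x=1$.

For each $y$, let $\gamma$ be the whole vector entering the first block in the run for $(1,y)$. Then $\mathrm{out}(e_i,\gamma)\ne\mathrm{out}(e_1,\gamma)$. Lemma 3.5 gives $\mathrm{out}(e_{2-i},\gamma)=\mathrm{out}(e_1,\gamma)$, and Lemma 3.3 gives $\Phi(2-i,y)=\Phi(1,y)$. ∎

We next obtain one pair of words that defeats all small formulae at once. Fix a nondegenerate $f:\{0,1,2\}^2\to\{0,1\}$ and arbitrary words $u$, $v$, $w$, $\langle\!\langle$, $\rangle\!\rangle$, $\dashv$.

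- An *item* is a word $I_{xy}=u\,e_x\,v\,e_y\,w$. It is *good* if $f(x,y)=1$.
- A *row* is a nonempty sequence of items between $\langle\!\langle$ and $\rangle\!\rangle$. It is good if all its items are good.
- A *table* is a nonempty sequence of rows followed by $\dashv$. It is good if one of its rows is good.

Anything not good is *bad*.

**Proposition 3.7.** *There are a bad table $N$ and a good table $P$ with $N\approx_{2c}P$.*

*Proof.* Apply Lemma 3.4(2), for $\approx_{2c}$, to the set of good items to obtain $z$. Put $R_{xy}=\langle\!\langle\, zI_{xy}z\,\rangle\!\rangle$. Apply the lemma again to the set of bad rows $R_{xy}$ to obtain $z'$. Put $T_{xy}=z'R_{xy}z'{\dashv}$. This table is good exactly when $f(x,y)=1$.

All good $T_{xy}$ are $\approx_{2c}$-equivalent by the choice of $z$, and all bad ones are by the choice of $z'$. Let $P$ be a good one and $N$ a bad one. Suppose a formula of weight less than $2c$ separated them on input $\beta$. Then $\mathrm{out}(T_{xy},\beta)$ would take one value where $f=1$ and a different value where $f=0$. It would be nondegenerate, contrary to Lemma 3.6. ∎

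### 3.5. Proof of Theorem 3.1

We use propositions $\mathsf p,\mathsf h,\mathsf t$ and, for each level $k=1,\dots,n$, eight fresh *markers*
$$\ell,\quad q,\quad \#,\quad \langle,\quad \rangle,\quad \langle\!\langle,\quad \rangle\!\rangle,\quad \dashv .$$
We omit the level from the notation. A marker also denotes the letter containing just that marker. In addition, put
$$\ell^1=\{\ell\},\quad \ell^2=\{\ell,\mathsf h\},\quad q^1=\{q\},\quad q^2=\{q,\mathsf h\}.$$

*The formula.* For markers $a,b$, define
$$\mathrm{Max}_a^b(\chi)=\neg b\mathbin{\dot{\mathcal U}}(a\wedge\chi),\qquad \mathrm{Min}_a^b(\chi)=(\neg a\vee\chi)\mathbin{\dot{\mathcal U}}b .$$
On our words, these are the maximum and minimum of $\chi$ over the $a$-positions from the present position to the next $b$. Let $\theta=\mathsf h\vee\boxdot\mathsf t$ and $\varphi_0=\mathsf p$, and put
$$\chi_k=\neg\neg\Big(\theta\Rrightarrow\mathrm{Max}_\ell^{\#}(\theta\wedge\odot\varphi_{k-1})\Big),\tag{3}$$
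$$\varphi_k=\mathrm{Max}_{\langle\!\langle}^{\dashv}\Big(\mathrm{Min}_{\langle}^{\rangle\!\rangle}\big(\mathrm{Max}_q^{\rangle}(\chi_k)\big)\Big).\tag{4}$$
Each level adds $33$ nodes. Let $\Theta_n=\odot\varphi_n$.

We evaluate these formulae on words consisting of a finite part without $\mathsf t$, followed by $\{\mathsf t\}^\omega$. In the finite part, $\theta$ has the value $1111$ where $\mathsf h$ holds and $0111$ elsewhere.

*The words.* We construct $N_k\approx_{2^k}P_k$, using only markers of level at most $k$. The formula $\varphi_k$ will have the value $0000$ at the start of every occurrence of $N_k$, and $1111$ at the start of every occurrence of $P_k$.

Let $N_0$ and $P_0$ be the one-letter words $\emptyset$ and $\{\mathsf p\}$. They are $\approx_1$-equivalent, because a formula of weight $0$ has no output bits.

Given $N=N_{k-1}$ and $P=P_{k-1}$, let $c=2^{k-1}$ and
$$a_0=\ell^1N\,\ell^2N,\qquad a_1=\ell^1P\,\ell^2N,\qquad a_2=\ell^1N\,\ell^2P .$$
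These words are $\approx_c$-equivalent. Form the blocks (2). Over $e_x\#$, the maximum in (3) equals $0000$, $0111$, $1111$ for $x=0,1,2$, respectively. Thus, at a letter $q^j$ whose next block is $e_x$, the formula $\chi_k$ has the value $1111$ if $x\ge j$ and $0000$ otherwise.

Use the items
$$I_{xy}=\langle\, q^1\,\rangle\;\langle\, q^2\;e_x\,\#\;q^2\,\rangle\;\langle\, q^1\,\rangle\;e_y\,\# .\tag{5}$$
The first two letters $q^j$ test $x$, and the last two test $y$. Formula (4) takes a disjunction inside each pair $\langle\;\rangle$, a conjunction along each row, and a disjunction over the rows. An item therefore contributes
$$f(x,y)=[x\ge1]\wedge\big([x\ge2]\vee[y\ge2]\big)\wedge[y\ge1]=[x+y\ge3].$$
So $\varphi_k$ is $1111$ on good tables and $0000$ on bad tables. Proposition 3.7 supplies $N_k$ and $P_k$.

Finally, put $\sigma_n=\emptyset N_n\{\mathsf t\}^\omega$ and $\sigma'_n=\emptyset P_n\{\mathsf t\}^\omega$. Part (1) holds by construction, and part (2) follows from Lemma 3.3.

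*Five propositions.* Let $L=\lceil\log_2 8n\rceil$. Represent a marked letter by a codeword of length $L$. One new proposition flags its first position, which also carries $\mathsf h$ when required. A second new proposition spells the number of the marker. Testing for a marker now takes a formula of length $O(L)$, and $\odot$ in (3) becomes $\odot^L$. Proposition 3.7 allows arbitrary delimiting words, so the same induction can be carried out with the codewords. ∎

## 4. A dichotomy for finite-valued temporal logics

### 4.1. Main result

Let $C=\{0,\dots,m\}$ with $m\ge1$. Let $\mathcal F$ be a finite set of operations on $C$ that contains minimum, maximum, and all constants. The logic $\mathrm{LTL}_C[\mathcal F]$ has literals $p,\neg p$ with values in $\{0,m\}$, the connectives in $\mathcal F$, next, until as in (1), and the order dual of until, release.

A *context* is a composition of connectives in which each connective receives the preceding result in one argument and fresh parameters in the others. The identity is also a context. Fixing the parameters gives an *instance* $g:C\to C$.

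A *threshold* is an element of $\{1,\dots,m\}$. An instance $g$ *carries* a threshold $s$ to a threshold $t$ if exactly one of $g(s-1)$ and $g(s)$ is at least $t$.

**Definition 1.** The set $\mathcal F$ is *explosive* if there are thresholds $t$ and $t_1<t_2$ such that:

(i) a single instance of some context carries $t$ to both $t_1$ and $t_2$;

(ii) a single context has an instance carrying $t_1$ to $t$ and an instance carrying $t_2$ to $t$.

The pairs of instances of a common context form a submonoid of $C^C\times C^C$, generated by the pairs coming from single connectives. Explosiveness is therefore decidable from the truth tables.

**Theorem 4.1.**

1. *If $\mathcal F$ is explosive, there are a threshold $t$ and formulae of $\mathrm{LTL}_C[\mathcal F]$ of length $O(n)$, over $O(n)$ propositions, for which every PLTL formula expressing "the value is at least $t$" has weight at least $2^n$.*
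2. *Otherwise, every threshold of every formula of length $n\geq 2$ is expressible in length $n^{O(\log n)}$ in LTL with bi-implication. Bi-implication is unnecessary if every connective is, in each argument, either nondecreasing or nonincreasing.*

We write $\mathrm{cl}_{[a,b]}(x)=\max(a,\min(b,x))$ for the *clamp* of $x$ to $[a,b]$. Clamps let us compose contexts. If $g$ carries $s$ to $s'$ and $g'$ carries $s'$ to $s''$, then $g'\circ\mathrm{cl}_{[s'-1,s']}\circ g$ carries $s$ to $s''$. The bounds of the clamp are parameters, so the composite context does not depend on the thresholds.

### 4.2. The exponential case

We repeat Section 3.5, representing false and true by the values $t-1$ and $t$. Start with $\varphi_0=\mathrm{cl}_{[t-1,t]}(\mathsf p)$.

Let $g$ be the instance in (i). Then $A=\mathrm{cl}_{[t_1-1,t_2]}\circ g$ maps $\{t-1,t\}$ onto $\{t_1-1,t_2\}$. When forming $a_0,a_1,a_2$, exchange $N$ and $P$ if necessary, so that $A(\varphi_{k-1})$ has the value $t_2$ on $P$. Then
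$$\mathrm{Max}_\ell^\#\big(\mathrm{cl}_{[t_1,t_2]}(\mathsf h)\wedge\bigcirc A(\varphi_{k-1})\big)$$
takes the values $t_1-1$, $t_1$, $t_2$ on $e_0,e_1,e_2$.

To define $\chi_k$, clamp this value to $[t_j-1,t_j]$, apply the instance in (ii) for $t_j$, and clamp to $[t-1,t]$. Here $j=2$ where $\mathsf h$ holds and $j=1$ elsewhere. Only parameters depend on $j$, and each can be written as $(\mathsf h\wedge a)\vee(\neg\mathsf h\wedge b)$ with constants $a,b$. Thus $\varphi_{k-1}$ occurs only once. Define $\varphi_k$ by (4).

A letter $q^j$ now evaluates a test $Q_j(x)$, which is $[x\ge j]$ or its negation. It remains to choose items whose function is nondegenerate.

1) If $Q_1(1)$ holds, keep (5), so that $f=Q_1(x)\wedge(Q_2(x)\vee Q_2(y))\wedge Q_1(y)$. Write $\{1,2\}=\{s,s'\}$ with $Q_2(s)$ true. Then $f(0,s)\ne f(1,s)$ and $f(1,s')\ne f(2,s')$. Since $f$ is symmetric, it is nondegenerate.

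2) If $Q_2(1)$ holds, exchange $q^1$ and $q^2$ in (5). The same argument applies with $0$ and $2$ exchanged.

3) Otherwise, delete both factors $\rangle\langle$ from (5). Then $f=[x\ne1]\vee[y\ne1]$, which is nondegenerate.

Proposition 3.7 applies at every level, and the formulae $\bigcirc\varphi_n$ prove Theorem 4.1(1). ∎

### 4.3. The quasi-polynomial case

Let $\varphi$ have length $n$. Follow a longest argument at each node, from the root to a leaf. Every argument off this path, called a *side formula*, has length at most $n/2$.

A *signal* is an integer-valued function of a word and a position, bounded in terms of $m$. Let $x_0,\dots,x_d$ be the signals along the path, from the leaf to the root. Call a signal $x$ *cheap* if each condition $[x\ge t]$ has a formula of length $n^{O(1)}$ in the target logic, where the thresholds of $x_0$ and of the side formulae count as atoms.

Pointwise functions of boundedly many cheap signals are cheap, as are temporal operators applied to cheap signals. These rules and the following lemma are nested only a bounded number of times, so all implied constants depend on $\mathcal F$ alone.

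**Lemma 4.2.** *Let $z_0,\dots,z_e$, with $e\le n$, be signals with values in $C$. Suppose $z_0$ is cheap and $z_{j+1}=G_j(z_j)$, where each $G_j$ is one of the following:*

- *next, or an until or release whose other argument is cheap;*
- *the pointwise application of a map $g:\mathbb Z\to C$ with $|g(a)-g(b)|\le|a-b|$, where $g$ is selected at each position by boundedly many cheap signals.*

*Then $z_e$ is cheap in LTL with bi-implication. Bi-implication is unnecessary if, at each pointwise step, the selected maps are all nondecreasing or all nonincreasing.*

The proof is in the Appendix.

*Proof of Theorem 4.1(2).* It suffices to show that $x_d$ is cheap. Substituting translations of the side formulae then gives the recurrence $T(n)\le n^{O(1)}T(n/2)$ for the length of a translation, and hence $T(n)=n^{O(\log n)}$.

Write $s\to t$ if some instance of a context carries $s$ to $t$. This is a preorder. Call $s$ *earlier* than $t$ if $s\to t$ but not $t\to s$. We prove that all $[x_e\ge t]$, $e\le d$, are cheap, assuming this for all thresholds earlier than $t$. The induction has depth at most $m$.

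Fix $e$ and put $R_e=\{t\}$. Define $R_j$ for $j<e$ downwards. If the step from $x_j$ to $x_{j+1}$ is temporal, put $R_j=R_{j+1}$. If it is a connective, regard it as a context acting on $x_j$. Let $R_j$ consist of the thresholds that are not earlier than $t$ and that some instance of this context carries to a member of $R_{j+1}$.

Composing with clamps gives one context $\kappa_j$ that has, for each $s\in R_j$, an instance carrying $s$ to $t$. Since such an $s$ is not earlier than $t$, we also have $t\to s$.

Define
$$\pi_j(a)=\mathrm{card}\{s\in R_j: s\le a\},\qquad z_j=\pi_j(x_j).$$
Then $z_0$ is cheap and $z_e=[x_e\ge t]$. We verify the hypotheses of Lemma 4.2.

The map $\pi_j$ is nondecreasing, so it commutes with minima and maxima. At a temporal step, $z_{j+1}$ therefore arises from $z_j$ by the same operator, with $\pi_j$ applied to the side formula.

At a connective step, the side formulae select an instance $g$ at each position. Let $I$ be the interval of values lying on the same side as $x_j$ of every threshold earlier than $t$. Both $g$ and $I$ are determined by cheap signals. For $s-1,s\in I$, the threshold $s$ is not earlier than $t$, and
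$$D=\big|\pi_{j+1}(g(s))-\pi_{j+1}(g(s-1))\big|$$
counts the members of $R_{j+1}$ to which $g$ carries $s$.

If $s\notin R_j$, then $D=0$. If $s\in R_j$, then $D\le1$. Otherwise $g$ would carry $s$ to two members of $R_{j+1}$. Composing $\kappa_{j+1}$ with a context for $t\to s$ would give one context with instances carrying each of them back to $s$, so $\mathcal F$ would be explosive.

Thus $D\le\pi_j(s)-\pi_j(s-1)$. It follows that $\pi_{j+1}\circ g=\bar g\circ\pi_j$ on $I$ for a $1$-Lipschitz map $\bar g$ on the interval $\pi_j(I)$. Extend $\bar g$ to $\mathbb Z$ by its values at the endpoints. It is nondecreasing or nonincreasing whenever $g$ is. Lemma 4.2 now shows that $z_e$ is cheap. ∎

## 5. Case studies

### 5.1. Case study 1: the negation of rLTL

The connectives of rLTL, together with the constants, are explosive. Negation carries the top threshold to every threshold, which gives (i). For each threshold $s$, the instance $x\mapsto(s\Rrightarrow x)$ carries $s$ to the top threshold, which gives (ii).

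The designers of rLTL chose their negation over the intuitionistic one [4, Table 1]. The intuitionistic negation of $\varphi$ translates as $\neg\,\mathrm{ltl}(4,\varphi)$, so it never decreases the bit index. With that negation, the proof of Proposition 2.1 would give translations of length $O(n^4)$ for the whole logic. This one choice therefore makes the difference between polynomial and exponential translations.

### 5.2. Case study 2: Łukasiewicz connectives

The operations $m-x$ and $\min(m,x+y)$ are $1$-Lipschitz and monotone or antitone in each argument. So are minimum and maximum. Every instance of a context is then $1$-Lipschitz, and condition (i) fails. For each fixed $m$, Łukasiewicz LTL with the until (1) therefore translates into plain LTL in length $n^{O(\log n)}$. Direct recursive expansion of its thresholds takes exponential length for $m\ge2$.

### 5.3. Case study 3: reasoning about quality

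The logic $\mathrm{LTL}[\mathcal F]$ of [2] has values in $[0,1]$, Boolean propositions, next, the until (1), and a set $\mathcal F$ of connectives. Embed $C$ in $[0,1]$ and extend an explosive set of connectives arbitrarily. Theorem 4.1 then gives a fixed finite $\mathcal F$ for which translation into LTL requires length $2^{\Omega(n)}$. The plain average $x\oplus y=(x+y)/2$ already causes a superpolynomial gap.

**Theorem 5.1.** *For $\mathcal F=\{0,1,1-x,\min,\max,\oplus\}$ there are formulae of length $O(n^2)$, over $O(n)$ propositions, and numbers $\tau_n$, such that every PLTL formula expressing "the value is at least $\tau_n$" has weight at least $2^n$.*

*Proof.* Use the words of Section 3.5. We construct $\varphi_k$ with value $\lambda_k$ on $N_k$ and $\lambda_k+4^{-k}$ on $P_k$, where $\lambda_k$ is a multiple of $4^{-k}$. Start with $\varphi_0=\mathsf p$ and $\lambda_0=0$. Given $\varphi_{k-1}$, put $\lambda=\lambda_{k-1}$, $\delta=2\cdot4^{-k}$, and
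$$\mu=\mathrm{Max}_\ell^\#\big((\mathsf h\vee(\lambda+\delta))\wedge\bigcirc\varphi_{k-1}\big),\qquad
\chi_k=\mathrm{cl}_{[\frac{\lambda+\delta}2,\frac{\lambda+2\delta}2]}\big(\mu\oplus(\neg\mathsf h\wedge\delta)\big).$$
On $e_x$, the value of $\mu$ is $\lambda+x\delta$. At a letter $q^j$, the average equals $(\lambda+(x-j+2)\delta)/2$. The clamp returns its upper bound if $x\ge j$ and its lower bound otherwise. Hence (4) defines a suitable $\varphi_k$, with $\lambda_k=(\lambda+\delta)/2$.

Every constant used at level $k$ is a multiple of $4^{-k}$ in $[0,1]$, so it is obtained by averaging with $0$ or $1$ at most $2k$ times. The formula $\bigcirc\varphi_n$ thus has length $O(n^2)$, and we take $\tau_n=\lambda_n+4^{-n}$. ∎

## 6. Conclusion

Although rLTL and LTL define the same properties, rLTL can state some of them in exponentially fewer symbols. A translation of full rLTL that stays small must share subformulae or introduce auxiliary variables. For the finite-valued logics of Section 4, an exponential gap occurs exactly when a distinction can be spread over two thresholds and then recovered from either by one context.

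Our bounds concern the length of formulae. They give no lower bound on the size of automata, and the witnessing words are very long. We leave open whether the gap is $2^{\Omega(n)}$ over a fixed set of propositions, whether it persists when always and eventually are the only temporal operators, and whether Theorem 4.1(2) can be made polynomial.

## Appendix A. Proof of Lemma 4.2

For $r=m,m-1,\dots,0$ we construct cheap signals $l_j$ with
$$l_j\le z_j\le l_j+r\qquad(0\le j\le e).$$
For $r=m$, take $l_j=0$. The case $r=0$ is the lemma.

To pass from $r\geq 1$ to $r-1$, we find Boolean signals $b_j$ with
$$l_j+b_j\le z_j\le l_j+b_j+r-1.\tag{6}$$
The formula for $b_{j+1}$ will consist of a single occurrence of the formula for $b_j$ and boundedly many cheap formulae. Each of the $m$ rounds then multiplies the length by $O(n)$.

*Defining the bits.* Let $b_0=[z_0>l_0]$. Suppose that $b=b_j$ satisfies (6), and write $l=l_j$. At a temporal step, put $w=G_j(l+b)$. At a pointwise step, let $w$ be the minimum of $g$ on $[l+b,\,l+b+r-1]$. In both cases
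$$w\le z_{j+1}\le w+r-1.$$
For a pointwise step this is the Lipschitz condition. For a temporal step it holds because $G_j$ is monotone and $G_j(x+a)\le G_j(x)+a$ for constants $a\ge0$. Together with $l_{j+1}\le z_{j+1}\le l_{j+1}+r$, this shows that $b_{j+1}=[w>l_{j+1}]$ satisfies (6).

*Pointwise steps.* A Boolean function of $b$ and boundedly many cheap signals can be written as $(A\wedge b)\leftrightarrow B$ with cheap $A,B$. If it is always nondecreasing in $b$, it can be written as $(A\wedge b)\vee B$. If it is always nonincreasing, it can be written as $(A\wedge\neg b)\vee B$. This settles the pointwise steps, which are the only place where bi-implication is used.

*Next and until.* The signal $u=G_j(l)$ is cheap, and $w=u+b^*$ for a Boolean signal $b^*$. Since $b_{j+1}$ is a nondecreasing function of $b^*$, given cheap signals, it suffices to express $b^*$ with one occurrence of $b$. For next, $b^*=\bigcirc b$. For until there are two cases. Fix a position $i$ and put $s=u(i)$.

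1) If $G_j(x)=y\,\mathcal U\,x$, then
$$b^*=\big([y>u]\wedge[u=\bigcirc u]\big)\;\mathcal U\;\big(b\wedge[l=u]\big).$$
Indeed, $b^*(i)=1$ means that for some $k\ge i$ we have $(l+b)(k)>s$ and $y>s$ on $[i,k)$. Then $l(k)\geq s$, so $u\ge s$ on $[i,k]$. A value of $u$ above $s$ in this interval would give $u(i)>s$. Hence $u=s$ on $[i,k]$, which forces $l(k)=s$ and $b(k)=1$. The displayed formula therefore holds. Conversely, any witness for the displayed formula is such a $k$.

2) If $G_j(x)=x\,\mathcal U\,y$, then
$$b^*=\big([u\ne\bigcirc u]\;\mathcal R\;[l+b>u]\big)\wedge\big([u=\bigcirc u]\;\mathcal U\;[u<\bigcirc u]\big).$$
Here $[l+b>u]$ is nondecreasing in $b$, so it needs one occurrence of $b$. The displayed formula says that for some $k'>i$ we have $u(k')>s$, while $u=s$ and $l+b>s$ on $[i,k')$. Since $w\ge u$, this implies $w(i)>s$.

Conversely, suppose $w(i)>s$. Then $y(k)>s$ and $l+b>s$ on $[i,k)$ for some $k\geq i$. Thus $u\ge s$ on $[i,k]$ and $u(k)>s$. The first position after $i$ at which $u>s$ is a suitable $k'$.

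*Release.* We have $x\,\mathcal R\,y=-\big((-x)\,\mathcal U\,(-y)\big)$ and $-(l+b)=(-l-1)+(1-b)$. Apply the until cases to the cheap signal $-l-1$ and the bit $\neg b$. This writes $w$ as a cheap signal minus a bit whose formula contains $b$ once. The signal $b_{j+1}$ is a nonincreasing function of that bit, given cheap signals, so it too needs only one occurrence of $b$. ∎
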